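# A direct count of the hyperplane partitions of N points in general position

Claude

*Autonomous unpublished manuscript*

**1.** Let $N\ge1$ labelled points be given in Euclidean space $E_k$, $k\ge1$. Suppose that they are in *general position*: any $k+1$ or fewer of them are affinely independent. A hyperplane passing through none of the points splits them into two subsets, one on each side. The subsets are unordered, and one may be empty. Prompted by cluster analysis, Harding (1) considered two questions.

(i) How large is the number $\nu_k(N)$ of partitions obtained in this way?

(ii) How many are obtained from the hyperplanes through a fixed $j$-dimensional plane which misses the points?

Four points in general position in $E_2$, for example, have $7=1+3+3$ partitions, and this is also the number of ways of choosing at most two objects from three. This note proves Harding's main theorem by passing directly from the first kind of count to the second. The idea is that

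> *a convex set in $\mathbb R^n$ meets exactly as many closed orthants as coordinate subspaces.*

To see this, one replaces the two half-lines on each axis by their union and their intersection, one axis at a time.

The proof quotes no other result. It needs no projection, no recurrence for $\nu_k(N)$ and no separate treatment of small $N$. Its relation to earlier arguments is described in §5.

**2.** We begin with Question (i).

**Theorem 1.** *For any $N$ points in general position in $E_k$,*

$$\nu_k(N)=\sum_{i=0}^{k}\binom{N-1}{i}.\tag{A}$$

*In particular, $\nu_k(N)=2^{N-1}$ when $N-1\le k$.*

**Proof.** Call the points $P_0,\dots,P_n$, where $n=N-1$, and consider the convex set

$$K=\{(f(P_1),\dots,f(P_n)) : f \text{ is an affine function on } E_k,\ f(P_0)=1\}\subseteq\mathbb R^n .$$

By general position, an affine function can take arbitrary values at any $k+1$ or fewer of the points, and it is identically zero if it vanishes at $k+1$ of them. Hence

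$$\begin{gathered}\text{any $k$ or fewer coordinates of a point of $K$ can be prescribed at will,}\\ \text{and no point of $K$ has more than $k$ zero coordinates.}\end{gathered}\tag{B}$$

Record a partition by giving $P_i$ the sign $+$ if it goes with $P_0$, and $-$ otherwise. The partitions induced by hyperplanes $f=0$ then correspond one-to-one to the open orthants met by $K$. (The constant $f=1$ gives the trivial partition, which any distant hyperplane induces.)

We may equally count closed orthants. For if $y\in K$ lies in a closed orthant, (B) supplies $z\in K$ having the strict signs of that orthant wherever $y$ is zero. Then $(1-\varepsilon)y+\varepsilon z\in K$ lies in the open orthant for small $\varepsilon>0$.

Call a product of $n$ intervals a *box*, and put $[X]=1$ if $K$ meets the box $X$, and $[X]=0$ otherwise. Suppose that $X$ and $Y$ differ only in the $i$th factor, which is $[0,\infty)$ in $X$ and $(-\infty,0]$ in $Y$. Then $X\cup Y$ and $X\cap Y$ are boxes with $i$th factors $\mathbb R$ and $\{0\}$, and

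$$[X]+[Y]=[X\cup Y]+[X\cap Y].\tag{C}$$

Indeed, $K$ meets $X\cup Y$ just when it meets at least one of $X$ and $Y$. It meets $X\cap Y$ just when it meets both, since every segment from $X$ to $Y$ passes through $X\cap Y$.

Let $b_i$ be the number of boxes met by $K$ in which each of the first $i$ factors is $\mathbb R$ or $\{0\}$, and each of the others is $[0,\infty)$ or $(-\infty,0]$. Summing (C) over the choices of all factors but the $i$th gives $b_{i-1}=b_i$. Thus $b_0=b_n$.

Now $b_0$ counts the closed orthants met by $K$, so it is $\nu_k(N)$. And $b_n$ counts the sets $S\subseteq\{1,\dots,n\}$ such that some $y\in K$ has $y_i=0$ for all $i\in S$. By (B), these are precisely the sets with at most $k$ elements. This proves (A). ∎

**3.** For Question (ii), the points must be in general position relative to the fixed plane. Harding's argument uses this when it takes the projected configuration to be in general position. Some such condition is necessary: two points of $E_2$ collinear with a third point $Q$ have only one partition by lines through $Q$, instead of two.

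**Theorem 2.** *Let $E_j$ be a $j$-dimensional plane in $E_k$, where $0\le j\le k-1$. Suppose that any $r\le k-j$ of the $N$ points span, together with $E_j$, a plane of dimension $j+r$. Then the number of partitions induced by hyperplanes containing $E_j$ is*

$$\sum_{i=0}^{k-j-1}\binom{N-1}{i}.$$

**Proof.** Define $K$ as before, admitting only those $f$ which vanish on $E_j$. It is convex, and the open orthants which it meets correspond to the partitions in question. By hypothesis, an affine function vanishing on $E_j$ can take arbitrary values at any $k-j$ or fewer of the points, and it is identically zero if it vanishes at $k-j$ of them. So (B) holds with $k-j-1$ in place of $k$. The count of orthants in §2 used only convexity and (B), and therefore gives the result. ∎

**4.** Harding asked whether the partitions of Theorem 1 could be listed without examining all $2^{N-1}$ divisions of the points, and he expected the question to be connected with a better proof. Efficient methods have long been known; see, for example, Avis and Fukuda (2). The connection he expected does appear here, since the proof in §2, read backwards, is itself such a method.

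Choose $S\subseteq\{1,\dots,n\}$ with $|S|\le k$, and start from the box with factor $\{0\}$ at the positions in $S$ and $\mathbb R$ elsewhere. For $i=n,n-1,\dots,1$, change the $i$th factor as follows.

- Replace $\{0\}$ by $(-\infty,0]$.
- Replace $\mathbb R$ by $[0,\infty)$ if the resulting box meets $K$, and by $(-\infty,0]$ otherwise.

Step $i$ is a bijection from the boxes counted by $b_i$ to those counted by $b_{i-1}$. To check this, fix the other factors and use the notation of (C). If $K$ meets both $X$ and $Y$, the rule sends $X\cup Y$ to $X$ and $X\cap Y$ to $Y$. If $K$ meets just one of them, it misses $X\cap Y$, and the rule sends $X\cup Y$ to the one it meets. If $K$ meets neither, none of the four boxes is counted.

As $S$ varies, the final orthant therefore gives each hyperplane partition exactly once. Each partition costs at most $N-1$ tests of the solvability of a system of linear equations and inequalities in $k$ unknowns.

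**5.** Formula (A) is equivalent to Schläfli's count (3) of the regions cut out by hyperplanes in general position, and versions of it appear in Wendel (4) and Cover (5). The standard short proof, of which Harding's is a variant, has four parts.

(a) A partition extends to a new point in both ways just when it can be induced by a hyperplane through that point.

(b) Projection from the new point identifies these partitions with those of a configuration in $E_{k-1}$, which must be shown to be in general position.

(c) This gives $\nu_k(N+1)=\nu_k(N)+\nu_{k-1}(N)$, for which boundary values are found.

(d) The recurrence is solved, or (A) is verified by induction and Pascal's rule.

The two segment arguments of §2 are the ones that prove (a), and are classical. The simplification is that (b), (c) and (d) are replaced by the equality $b_{i-1}=b_i$. There is one configuration and one convex set throughout, and the binomial coefficients arise as numbers of subsets. Because the boxes are closed, (C) holds for every convex set. General position therefore enters only in identifying $b_0$ and $b_n$, and nothing has to be shown to be inherited along the way.

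The other proofs known to me each need a further ingredient. Counting regions by their lowest vertices (6, §6.1) requires a generic direction and induction on the dimension. Counting them by their nearest points to a given point (compare (7)) requires a generic choice of that point and a description of the normal cones. Moran (8, §8.4) uses the counting theorems for shattered and strongly shattered sets, together with a geometric description of both kinds of set. Kabluchko and Tarasov (9) show that the count is unchanged under deformation, and then evaluate it on a special configuration.

The exchange made in §2 has several antecedents.

- The families of orthants met by convex sets were studied by Lawrence (10) as examples of *lopsided sets*; see also Bandelt, Chepoi, Dress and Koolen (11). The statement displayed in §1 belongs to that theory and is not claimed as new.
- Replacing a pair by its union and intersection, coordinate by coordinate, is the *down-shifting* of extremal set theory (8, §4.4).
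- Equation (C) is the simplest case of the additivity of the Euler characteristic (12). The extension of that functional to non-convex sets is not needed here.
- Closest in structure is the work of Fu, Peng, Wang and Yang (13). They match the regions of an arbitrary arrangement with its sets containing no broken circuit, through a chain of intermediate families, one hyperplane at a time. Blass and Sagan (14) had proceeded similarly for graphs. The chain $b_0,\dots,b_n$ and the rule of §4 are of the same kind.

What this note contributes is the direct application of the exchange to closed boxes, which proves Theorem 1 without the apparatus of any of these theories. I do not know of an earlier proof in this form.
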